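\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\E}{\mathbf{E}}

\begin{document}
\title{Trading Servers for Cost in Online VNF Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A datacenter that hosts several service chains pays to deploy and to run virtualized network functions (VNFs), and must place them without knowing future traffic. Wang et al.\ gave a $(1+\Delta)$-competitive algorithm, where $\Delta$ is the largest ratio of deployment cost to per-slot operational cost. We ask whether this is optimal, and how it improves when the online algorithm has $\beta$ times as many servers as the offline optimum. We show that each full additional copy of the datacenter takes the ratio one root further. For every fixed $\beta\ge1$, a randomized algorithm is $O(\Delta^{1/\lfloor\beta\rfloor}\log\Delta)$-competitive against an oblivious adversary. Every randomized algorithm has ratio $\Omega(\Delta^{1/\lfloor\beta\rfloor})$ once the number $R$ of resource types reaches a constant depending only on $\beta$. In particular, without extra servers $1+\Delta$ is optimal up to a constant factor for five resource types. For fixed $R$, non-integer $\beta$ and sufficiently many servers, a deterministic algorithm removes the logarithm. Finally, the ratio is polynomial in $\Delta$ for all $\beta<R/4$ and is independent of $\Delta$ for $\beta\ge4R+2$. The results concern information rather than running time, and the lower bounds use numbers of servers, VNF types and chains that are exponential in $\Delta$.
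\end{abstract}

\section{Introduction}

Network Function Virtualization lets an operator run firewalls, load balancers and other middleboxes as software, and change the number of running instances as traffic changes. An instance costs money in every time slot in which it exists, and costs more when it is launched. It also occupies several resources on its server. A placement that suits the present traffic can therefore leave no room for the next instances, and making room means launching existing instances again elsewhere.

Wang et al.~\cite{wang} formulated this problem and treated two cases. For one service chain, they reserve in advance a location for every instance that might be needed. What remains is ski rental, with competitive ratio $e/(e-1)$. For several chains no such reservation need exist. There they repack in every slot and obtain the ratio $1+\Delta$, where $\Delta$ bounds the number of slots of operation that one deployment is worth. This ratio is a constant only if $\Delta$ is. It grows when the operator shortens the slots in order to follow traffic more closely.

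The usual remedy for uncertainty in a datacenter is spare capacity, which leads to the question of this paper:

{\em With multiple service chains, is a ratio linear in $\Delta$ unavoidable, and how far does it fall when the online algorithm has $\beta$ times as many servers as the offline optimum?}

Let $b=\lfloor\beta\rfloor$, and let $R$ be the number of resource types. In the following, hidden constants depend only on $\beta$ and $R$, and the adversary is oblivious.

{\em First}, we give a randomized algorithm with ratio $O(\Delta^{1/b}\log\Delta)$ for arbitrary chains, VNF types and costs (Theorem~\ref{thm:rand}). It splits the servers into $b$ pools that are re-planned at different frequencies. Each pool learns which instances to reserve room for, and passes its mistakes to the next. If $\beta$ is not an integer and the offline optimum has at least $b/(\beta-b)$ servers, a deterministic version has ratio $O(\Delta^{1/b})$ (Theorem~\ref{thm:det}).

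{\em Next}, we prove that the exponent $1/b$ is optimal, even for randomized algorithms, whenever $R$ is at least an explicit constant $R_0(\beta)$ (Theorems~\ref{thm:lower} and~\ref{thm:main}). For integer $\beta$ this constant is $2\beta^2+2\beta+1$. Thus the ratio of~\cite{wang} is optimal up to a constant factor with five resource types. With enough resource types, $99\%$ more servers still leave the ratio linear in $\Delta$, while $100\%$ more bring it down to about $\sqrt\Delta$.

{\em Furthermore}, we locate, within a constant factor, the point at which the dependence on $\Delta$ ends. For every $\beta<R/4$ the ratio is $\Omega(\Delta^{1/\lfloor2\beta\rfloor})$. For $\beta\ge4R+2$ a randomized algorithm has a ratio independent of $\Delta$, which approaches the single-chain value $e/(e-1)$ as $\beta/R$ grows (Theorem~\ref{thm:many}).

The pool algorithms solve vector packing problems exactly, and we do not claim that they run in polynomial time. The lower bounds hold for unlimited computation, on systems whose size is exponential in $\Delta$.

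\section{Related Work}

\subsection{Online Scaling}
Randomized ski rental~\cite{karlin} and datacenter right-sizing~\cite{lin,albers} balance running costs against switching costs, with no packing constraint. Jia et al.~\cite{jia} extend VNF scaling to geo-distributed datacenters. File caching~\cite{young}, also with rental costs~\cite{khare}, has a single capacity constraint, so the location of an item does not matter. Bhattacharya et al.~\cite{bbls} maintain fractional solutions of packing--covering programs with competitive movement cost when the packing constraints are slightly relaxed. We know of no published lower bound that grows with $\Delta$ for the problem of~\cite{wang}, and of no published trade-off between its ratio and the number of servers.

\subsection{Packing with Limited Repacking}
Azar et al.~\cite{azar} and Balogh et al.~\cite{balogh} prove nearly linear lower bounds, in the dimension, for vector bin packing without repacking. Their device of pairing one nearly full coordinate with tiny coordinates on geometric scales underlies our Lemma~\ref{lem:gadget}. Gupta et al.~\cite{gupta} use sharply decreasing movement costs to show that bounded repacking does not beat online bin packing, and we also use decreasing costs. Their benchmark repacks for free, whereas ours pays for every move. Our hard inputs must therefore keep invalidating the online placement while one fixed offline placement stays valid. When movement costs are proportional to volume, a factor $O(\log R)$ in the number of bins suffices for constant amortized migration~\cite{berndt}.

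\subsection{Dynamization and Online Learning}
Rebuilding $b$ static structures at geometric frequencies goes back to Bentley and Saxe~\cite{bentley}. Mathieu et al.~\cite{mathieu} study it competitively, and Barba et al.~\cite{barba} use it to trade colors for recolorings in dynamic graphs. There, cost is measured against the updates or against another rebuilding schedule. Our benchmark can keep idle instances and serve many changes of demand without deploying anything. To compete with it we use entropic projections, as in~\cite{herbster,bcn,bbls}.

\section{Problem Model}

\subsection{System Model}
We use the model of~\cite{wang}. There are $I$ VNF types, $R$ resource types and $U$ identical servers with capacities $C_r$. An instance of type $i$ has a nonzero consumption vector $(c_{ir})_r\ge0$ and processes traffic at rate $\mu_i$. It costs $\phi_i>0$ per slot to run and $\varphi_i>0$ to deploy. We fix $\Delta\ge1$ with $\varphi_i\le\Delta\phi_i$ for all $i$.

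In slot $t\in[T]$, chain $s$ receives traffic $\alpha^s(t)$. Let $\bar\lambda^s_i$ be the traffic reaching type $i$ per unit of input to chain $s$. By~\cite[Theorems 1 and 2]{wang}, the traffic can be served exactly when there are at least $n_i(t)=\lceil\sum_s\bar\lambda_i^s\alpha^s(t)/\mu_i\rceil$ instances of each type $i$.

\subsection{Problem Formulation}
Let $x_{ui}(t)\in\{0,1,\dots\}$ count the instances of type $i$ on server $u$, with $x_{ui}(0)=0$. The task is
\begin{align*}
\min\ &\sum_{t,u,i}\big(\phi_ix_{ui}(t)+\varphi_i[x_{ui}(t)-x_{ui}(t-1)]^+\big)\\
\text{s.t. }&\sum_ux_{ui}(t)\ge n_i(t),\qquad \sum_ic_{ir}x_{ui}(t)\le C_r .
\end{align*}
We assume that this program is feasible with $U$ servers and call its value $\OPT$.

The online algorithm has $\lfloor\beta U\rfloor$ servers of the same kind, where $\beta\ge1$. It knows the system and chooses $x(t)$ after seeing the traffic of slot $t$. It is $c$-competitive if $\E[\ALG]\le c\cdot\OPT+c'$ for every fixed traffic sequence, where $c'$ may depend on the system. Our algorithms have $c'=0$. We write $\CR(\beta,R,\Delta)$ for the best randomized ratio on the worst system with these parameters.

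\subsection{Simplifying the Offline Benchmark}
We call the pair $v=(i,k)$ a \emph{unit}. It stands for the $k$-th instance of type $i$ and has the costs $\phi_v=\phi_i$ and $\varphi_v=\varphi_i$. Here $k$ ranges up to the number of such instances that $U$ servers can hold, so the set $\mathcal V$ of units is finite. Put $\vol(v)=\max_rc_{ir}/C_r\in(0,1]$. We extend $\phi$, $\varphi$ and $\vol$ to sets by summation.

A set of units is \emph{packable} if it can be placed on $U$ servers. Subsets of packable sets are packable. Summing the capacity constraints shows that a packable set has volume at most $RU$.

The demand in slot $t$ is $N_t=\{(i,k):k\le n_i(t)\}$. For an optimal solution $x^*$, let $H_t=\{(i,k):k\le\sum_ux^*_{ui}(t)\}$. Then $H_t$ is packable, $N_t\subseteq H_t$ and $H_0=\emptyset$. Define
\[
\mathbb O^*=\sum_t\phi(H_t),\qquad \mathbb D^*=\sum_t\varphi(H_t\setminus H_{t-1}).
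\]
These sums ignore migrations, so $\mathbb O^*+\mathbb D^*\le\OPT$. We charge our algorithms $\varphi_v$ whenever $v$ appears on a server that did not hold it in the previous slot. This can only overestimate their cost.

Let $A_t$ be the set of units $v$ demanded in some slot of $[t-\lfloor\varphi_v/\phi_v\rfloor,\,t]$. These are the units that deterministic ski rental would keep if there were no capacities.

\begin{lemma}\label{lem:ski}
$\sum_t\big(\phi(A_t)+\varphi(A_t\setminus A_{t-1})\big)\le2\,\OPT$.
\end{lemma}
The proof is in Appendix~\ref{app:ski}. Table~\ref{tab} collects the notation.

\begin{table}[t]
\centering
\begin{tabular}{|c|l|}
\hline
$U$, $\lfloor\beta U\rfloor$ & numbers of offline and online servers\\\hline
$b$ & $\lfloor\beta\rfloor$\\\hline
$R$ & number of resource types\\\hline
$\phi_v$, $\varphi_v$ & operational and deployment cost of unit $v$\\\hline
$\Delta$ & upper bound on $\varphi_v/\phi_v$\\\hline
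$\vol(v)$ & largest share of a server resource used by $v$\\\hline
$N_t$ & units demanded in slot $t$\\\hline
$H_t$ & units held by the offline optimum in slot $t$\\\hline
$A_t$ & units kept by ski rental in slot $t$\\\hline
\end{tabular}
\caption{Notation}\label{tab}
\end{table}

\section{Online Algorithms for Few Extra Servers}

\subsection{Pre-planning at Several Time Scales}
A \emph{plan} for a pool of servers is a set of units together with a feasible placement of them in the pool. A plan only reserves room. We run a planned unit in slot $t$ just when it belongs to $A_t$. This separation of reservation from ski rental is taken from~\cite{wang}, where one plan lasts forever.

We use $b$ pools. Let $\rho=\lceil\Delta^{1/b}\rceil$. For $j=0,\dots,b$, cut time into consecutive \emph{level-$j$ periods} of $\rho^{b-j}$ slots, the last of which may be cut short by $T$. A level-$(j-1)$ period is the \emph{parent} of the at most $\rho$ level-$j$ periods inside it.

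Pool $j\in[b]$ gets a new plan $G_j(Q)$ at the start of each level-$j$ period $Q$. If $G_1,G_2,\dots$ are the plans in force during $Q$, put
\begin{align*}
Z_j(Q)&=\Big(\bigcup_{t\in Q}N_t\Big)\setminus(G_1\cup\dots\cup G_{j-1}),\\
Y_j(Q)&=\Big(\bigcup_{t\in Q}N_t\Big)\setminus(G_1\cup\dots\cup G_j).
\end{align*}
So $Z_j(Q)$ is the demand that reaches pool $j$, and $Y_j(Q)$ is the part that it misses. The second definition also applies to $j=0$. For a parent $P$,
\begin{equation}\label{eq:union}
Y_{j-1}(P)=\bigcup_{Q\subseteq P}Z_j(Q).
\end{equation}
Level-$b$ periods are single slots. We set $G_b(\{t\})=Z_b(\{t\})$, which is packable because it lies in $N_t$. Thus every demanded unit is planned. Let $W_j=\sum_Q\varphi(Y_j(Q))$, summed over all level-$j$ periods.

\begin{lemma}\label{lem:plans}
We have $W_0\le2\,\OPT$. If every plan satisfies $G_j(Q)\subseteq Y_{j-1}(P)$, where $P$ is the parent of $Q$, then
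\[
\ALG\le2\,\OPT+\rho\sum_{j=0}^{b-1}W_j .
\]
\end{lemma}
The proof is in Appendix~\ref{app:plans}.

It remains to keep each $W_j$ close to $\OPT$. If demand only grew, a pool could plan for everything it had seen. In general the units it has seen are not packable together, and a unit left out may be missed in all $\rho$ periods of the parent although the optimum deploys it only once. The pool has to learn which packable set to keep.

\subsection{Learning a Plan}
Let $\mathcal P\subseteq[0,1]^{\mathcal V}$ be the convex hull of the vectors $\mathbf 1-\mathbf 1_F$ with $F$ packable. A point $y\in\mathcal P$ describes a random packable set that omits unit $v$ with probability $y_v$. For a parameter $\delta>0$, let $L=\ln(1+1/\delta)$ and
\[
\KL(p\|y)=\sum_v\varphi_v\Big[(p_v+\delta)\ln\frac{p_v+\delta}{y_v+\delta}-p_v+y_v\Big].
\]
The \emph{learner} starts at $y^1=\mathbf 1$. When it is fed a set $X_n$, it forms $\hat y$ from $y^n$ by setting the coordinates in $X_n$ to zero. It then moves to $y^{n+1}=\arg\min_{p\in\mathcal P}\KL(p\|\hat y)$.

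\begin{lemma}\label{lem:learn}
Feed the learner any sets $X_1,\dots,X_k$. Then $y^n_v=1$ for $v\notin X_1\cup\dots\cup X_{n-1}$. Moreover, for all packable sets $F_1,\dots,F_k$,
\begin{multline*}
\sum_{n=1}^k\sum_{v\in X_n}\varphi_v(y^n_v-\delta L)\le\varphi\Big(\bigcup_nX_n\Big)\\
+L\sum_{n=1}^k\varphi(X_n\setminus F_n)+L\sum_{n=1}^{k-1}\varphi(F_n\setminus F_{n+1}).
\end{multline*}
\end{lemma}
The proof is in Appendix~\ref{app:learn}.

The coefficient of $\varphi(\bigcup_nX_n)$ is $1$, and $L$ multiplies only terms that the optimum pays for. For this reason the logarithmic losses of the $b$ pools add up instead of multiplying.

\subsection{Online Algorithms}
In Alg.~\ref{alg:pools}, each pool has $U$ servers and $\delta=(b\rho)^{-2}$.

\begin{algorithm}[t]
\small
\caption{Randomized Pool Algorithm, slot $t$}\label{alg:pools}
\For{$j=1,\dots,b-1$}{
\If{a level-$j$ period $Q$ starts at $t$}{
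\eIf{$Q$ is the first period of its parent}{restart learner $j$\;}{feed $Z_j(Q')$ to learner $j$, where $Q'$ is the preceding level-$j$ period\;}
let $y$ be the current point of learner $j$\;
independently draw a packable $G_j$ that omits each $v$ with probability $y_v$, and fix its placement\;
}}
$G_b:=N_t\setminus(G_1\cup\dots\cup G_{b-1})$, and fix its placement\;
run the units of $A_t\cap(G_1\cup\dots\cup G_b)$ at their planned locations, and no others\;
\end{algorithm}

\begin{theorem}\label{thm:rand}
Alg.~\ref{alg:pools} uses $bU$ servers, and its competitive ratio is at most
\[
2+eb\rho\big(2+(b-1)\ln(1+b^2\rho^2)\big),\qquad\rho=\lceil\Delta^{1/b}\rceil .
\]
\end{theorem}
The proof is in Appendix~\ref{app:rand}. The bound does not depend on $R$, on $U$, or on the numbers of types and chains.

When $\beta$ is not an integer, the servers left over can replace the random choice. Put
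\[
\varepsilon=\frac{\beta-b}{8bR},\qquad\sigma=\Big\lfloor\frac{(\beta-b)U}{b}\Big\rfloor,\qquad\delta=\frac{\varepsilon^2}{4}.
\]
The \emph{deterministic pool algorithm} gives each pool $U+\sigma$ servers and changes Alg.~\ref{alg:pools} in two more places. It plans $G_j=\{v:y_v\le\varepsilon\}$, and it feeds learner $j$ only the missed units $Y_j(Q')$.

\begin{theorem}\label{thm:det}
Suppose that $\beta$ is not an integer and $U\ge b/(\beta-b)$. The deterministic pool algorithm uses at most $\lfloor\beta U\rfloor$ servers and is $O(\Delta^{1/b})$-competitive, with a constant that depends only on $\beta$ and $R$.
\end{theorem}
The proof is in Appendix~\ref{app:det}.

\section{Online Algorithm for Many Extra Servers}

Once $\beta$ exceeds a constant multiple of $R$, placement can be done by volume alone. What is left is a caching problem with rental costs. We solve it by combining the charging rule of file caching~\cite{young,khare} with the random threshold of~\cite{karlin}.

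Let $\kappa=\lfloor\beta/2\rfloor>2R$ and $V=\kappa U/2$. Draw one threshold $\theta\in(0,1)$ with density $e^\theta/(e-1)$. Alg.~\ref{alg:many} maintains a set $B$ of live units, initially empty, with charges $q_v$. A unit leaves $B$ as soon as its charge reaches $\varphi_v$.

\begin{algorithm}[t]
\small
\caption{Algorithm for Many Extra Servers, slot $t$}\label{alg:many}
add $N_t$ to $B$, and set $q_v:=0$ for $v\in N_t$\;
set $q_v:=\min\{\varphi_v,q_v+\phi_v\}$ for $v\in B\setminus N_t$\;
\While{$\vol(B)>V$}{raise each $q_v$, $v\in B\setminus N_t$, continuously at rate $\vol(v)$\;}
remove all running units outside $\{v\in B:q_v<\theta\varphi_v\}$\;
deploy the missing units of $N_t$ without moving any others\;
\end{algorithm}

\begin{theorem}\label{thm:many}
For $\beta\ge4R+2$, Alg.~\ref{alg:many} can be carried out on $\lfloor\beta U\rfloor$ servers, and its competitive ratio is at most
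$\frac{e}{e-1}\cdot\frac{\kappa}{\kappa-2R}$.
\end{theorem}
The proof is in Appendix~\ref{app:many}.

\section{Lower Bound}

\subsection{Hiding a Placement}
The hard systems have $K\ge2$ \emph{layers} of VNF types, numbered $0,\dots,K-1$. A type of layer $\ell$ is specified by a \emph{label} $z\in\{0,\dots,U-1\}$ and, for each layer $k<\ell$, a \emph{window}, which is a nonempty interval of labels.

\begin{lemma}\label{lem:gadget}
With $2K-1$ resource types, one can assign consumption vectors to all these types so that a collection of instances fits on a server if and only if
\begin{enumerate}
\item[(i)] its instances belong to different layers, and
\item[(ii)] whenever it has instances of layers $k<\ell$, the label of the first lies in the second's window for layer $k$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:gadget}.

The number of resources does not depend on the number of labels, so the adversary can hide as much information as it likes. It secretly shifts the labels of each layer, and the offline solution groups the instances whose unshifted labels agree. The windows of newly demanded instances reveal the shifts one digit at a time. Two instances that the online algorithm has put together almost surely disagree in the next digit. After that, no newly demanded instance of a higher layer can join them.

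To turn this into cost, we group the layers into $h+1$ \emph{tiers}. Each tier is replaced $\rho$ times as often as the one before it and is $\rho$ times cheaper to deploy. The offline solution pays equally for all layers. With too few servers to keep the tiers apart, the online algorithm must redeploy some instances at the pace of a faster tier, which costs $\rho$ times more.

\begin{theorem}\label{thm:lower}
Let $m,h\ge1$ be integers with $\gamma:=m(h+1)-\beta(m+1)>0$. If $R\ge2mh+1$, then for all $\Delta\ge1$,
\[
\CR(\beta,R,\Delta)\ge\frac{\gamma}{4(mh+1)}\,\lfloor\Delta^{1/h}\rfloor .
\]
The bound holds for arbitrarily large $U$, with unit operational costs and chains of length one.
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

\subsection{The Resulting Trade-off}
Define
\[
R_0(\beta)=2b\Big(\Big\lfloor\frac{\beta}{b+1-\beta}\Big\rfloor+1\Big)+1 .
\]

\begin{theorem}\label{thm:main}
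Fix $\beta\ge1$ and $R$, and let $\Delta\ge2$.
\begin{enumerate}
\item[(a)] If $R\ge R_0(\beta)$, then
\[
\Omega(\Delta^{1/b})\le\CR(\beta,R,\Delta)\le O(\Delta^{1/b}\log\Delta).
\]
If also $\beta<2$, then $\CR(\beta,R,\Delta)=\Theta(\Delta)$.
\item[(b)] If $R\ge R_0(\beta)$ and $\beta$ is not an integer, then over systems with $U\ge b/(\beta-b)$ the optimal deterministic and randomized ratios are both $\Theta(\Delta^{1/b})$.
\item[(c)] If $\beta<R/4$, then $\CR(\beta,R,\Delta)=\Omega(\Delta^{1/\lfloor2\beta\rfloor})$. If $\beta\ge4R+2$, then $\CR(\beta,R,\Delta)$ is bounded independently of $\Delta$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:main}. For example, $\CR(1,5,\Delta)\ge\lfloor\Delta\rfloor/12$, which should be compared with the upper bound $1+\Delta$ of~\cite{wang}.

\section{Concluding Remarks}
With enough resource types, the competitive ratio of multi-chain VNF scaling is $\Delta^{1/\lfloor\beta\rfloor}$ up to a logarithmic factor. Repacking in every slot, as in~\cite{wang}, attains the first step of this staircase. Removing the dependence on $\Delta$ altogether takes $\Theta(R)$ times as many servers.

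Several questions remain. We do not know whether the logarithm, or randomization, is needed at integer $\beta\ge2$. For $R<R_0(\beta)$ and $\beta<4R+2$ we have not determined the exact exponent, and Theorem~\ref{thm:lower} needs at least five resource types. Since our hard systems are very large, better ratios may be possible when the number of servers or VNF types is limited.

\appendices

\section{Proof of Lemma~\ref{lem:ski}}\label{app:ski}
Fix a unit $v$ that is demanded at least once. We compare what the sequences $(A_t)$ and $(H_t)$ pay for it. Both pay $\phi_v$ in each slot in which $v$ is demanded.

Consider a gap of $g$ slots between consecutive demands. The sequence $(H_t)$ either keeps $v$ throughout or deploys it again, so it pays at least $\min\{g\phi_v,\varphi_v\}$. If $g\phi_v\le\varphi_v$, then $(A_t)$ pays $g\phi_v$. Otherwise it pays at most $2\varphi_v$, including the next deployment.

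The first deployment and the slots after the last demand cost $(A_t)$ at most $2\varphi_v$ in total, while $(H_t)$ pays $\varphi_v$ for its own first deployment. Summing over $v$ gives the bound $2(\mathbb O^*+\mathbb D^*)$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:plans}}\label{app:plans}
If $v\in Y_0(Q)$, then $v\in H_t$ for some $t\in Q$. A maximal run of $g$ slots with $v\in H_t$ meets at most $2+g/\rho^b$ level-$0$ periods. Since $\varphi_v/\rho^b\le\phi_v$, we get $W_0\le2\mathbb D^*+\mathbb O^*\le2\,\OPT$.

By hypothesis, the plan of pool $j$ is disjoint from the plans of pools $1,\dots,j-1$ that are in force with it. So a running unit has exactly one location. All running units lie in $A_t$, so the operational cost is at most $\sum_t\phi(A_t)$.

Suppose that $v$ runs in pool $j$ in slot $t$. If $v\in A_{t-1}$ and pool $j$ gets no new plan at $t$, then $v$ ran at the same location in slot $t-1$. Hence the deployment cost is at most
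\[
\sum_t\varphi(A_t\setminus A_{t-1})+\sum_{j=1}^b\sum_Q\varphi(G_j(Q)).
\]
Each parent has at most $\rho$ children, so $\sum_Q\varphi(G_j(Q))\le\rho W_{j-1}$. Lemma~\ref{lem:ski} completes the proof.\hfill$\square$

\section{Proof of Lemma~\ref{lem:learn}}\label{app:learn}
Deleting a unit from a packable set leaves it packable. So raising a coordinate of $p\in\mathcal P$ to $1$ keeps $p$ in $\mathcal P$. If $\hat y_v=1$, the $v$-th term of $\KL(p\|\hat y)$ has its unique minimum at $p_v=1$, and therefore $y_v^{n+1}=1$. The first claim follows by induction.

Let $f(a)=\ln\frac{1+\delta}{a+\delta}$, which lies in $[0,L]$ for $a\in[0,1]$. For a packable $F$ and $p=\mathbf 1-\mathbf 1_F$, define
\[
\Psi(F,y)=\sum_v\varphi_v\big[y_v+(p_v+\delta)f(y_v)\big].
\]
The difference $\Psi(F,y)-\KL(p\|y)$ does not depend on $y$. We follow $\Psi$ through the three changes of round $n$.

\emph{Zeroing.} Setting coordinate $v$ to zero changes $\Psi(F_n,\cdot)$ by at most $\varphi_v[-y^n_v+(p_v+\delta)L]$. Thus
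\begin{multline*}
\Psi(F_n,\hat y)\le\Psi(F_n,y^n)-\sum_{v\in X_n}\varphi_v(y_v^n-\delta L)\\+L\varphi(X_n\setminus F_n).
\end{multline*}

\emph{Projecting.} Write $y'=y^{n+1}$. For $p\in\mathcal P$,
\begin{multline*}
\KL(p\|\hat y)-\KL(p\|y')-\KL(y'\|\hat y)\\
=\sum_v\varphi_v(p_v-y'_v)\ln\frac{y'_v+\delta}{\hat y_v+\delta}\ge0,
\end{multline*}
by the first-order optimality of $y'$. Since $\KL(y'\|\hat y)\ge0$, we have $\Psi(F_n,y^{n+1})\le\Psi(F_n,\hat y)$.

\emph{Changing the set.} For $n<k$, replacing $F_n$ by $F_{n+1}$ raises $\Psi$ by at most $L\varphi(F_n\setminus F_{n+1})$.

Initially $\Psi(F_1,\mathbf 1)=\varphi(\mathcal V)$. By the first claim, $\Psi(F_k,y^{k+1})\ge\varphi(\mathcal V)-\varphi(\bigcup_nX_n)$. Summing over the rounds proves the inequality.\hfill$\square$

\section{Proof of Theorem~\ref{thm:rand}}\label{app:rand}
We first derive an inequality for both pool algorithms. Fix $1\le j<b$. For each level-$j$ period $Q$, let $X(Q)\subseteq Z_j(Q)$ be the set to be fed to learner $j$, and let $y(Q)$ be the learner's point at the start of $Q$. For the last period of a parent, we feed $X(Q)$ in the analysis only.

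By Lemma~\ref{lem:learn} and~\eqref{eq:union}, $y_v(Q)=1$ for every $v$ outside $Y_{j-1}(P)$, where $P$ is the parent of $Q$. Neither algorithm plans such a unit. The last pool satisfies $G_b(Q)\subseteq Y_{b-1}(P)$ by~\eqref{eq:union}. So Lemma~\ref{lem:plans} applies.

Apply Lemma~\ref{lem:learn} within each parent, with $F_n=H_{t_n}$, where $t_n$ is the first slot of the $n$-th child. A unit of $X_n\setminus F_n$ is demanded during that child, so it enters $H_t$ during that child. A unit of $F_n\setminus F_{n+1}$ leaves $H_t$ in one of the slots $t_n+1,\dots,t_{n+1}$. Over all slots, the entries have total deployment cost $\mathbb D^*$. The exits have at most this total, since each follows an entry. Summing over the parents and using~\eqref{eq:union},
\begin{equation}\label{eq:key}
\sum_Q\sum_{v\in X(Q)}\varphi_v\big(y_v(Q)-\delta L\big)\le W_{j-1}+2L\cdot\OPT .
\end{equation}

Now consider Alg.~\ref{alg:pools}, where $X(Q)=Z_j(Q)$. Condition on all draws of pools $1,\dots,j-1$. These do not depend on the draws of pool $j$, and they determine $W_{j-1}$ and all $Z_j(Q)$ and $y(Q)$. The conditional expectation of $W_j$ is $\sum_Q\sum_{v\in Z_j(Q)}\varphi_vy_v(Q)$. Also $\sum_Q\varphi(Z_j(Q))\le\rho W_{j-1}$.

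Since $\ln(1+a^2)\le a$ for $a\ge0$, we have $L=\ln(1+b^2\rho^2)\le b\rho$, and so $\delta L\rho\le1/b$. Thus~\eqref{eq:key} gives
\[
\E[W_j]\le(1+1/b)\,\E[W_{j-1}]+2L\cdot\OPT .
\]
With $W_0\le2\,\OPT$, this yields $\E[W_j]\le e(2+2jL)\,\OPT$ for $j<b$. The sum over $j=0,\dots,b-1$ is at most $eb(2+(b-1)L)\,\OPT$, and Lemma~\ref{lem:plans} finishes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}
The pools have $b(U+\sigma)\le\beta U$ servers in total. The assumption on $U$ gives $\sigma\ge1$ and hence $\sigma\ge(\beta-b)U/(2b)$.

We show that $G=\{v:y_v\le\varepsilon\}$ fits in a pool. Let $F$ be a random packable set that omits each $v$ with probability $y_v$. Then $(1-\varepsilon)\vol(G)\le\E[\vol(F)]\le RU$, so $\vol(G)\le2RU$. Therefore
\[
\E[\vol(G\setminus F)]\le2\varepsilon RU=\frac{(\beta-b)U}{4b}\le\frac\sigma2 .
\]
Fix an $F$ with $\vol(G\setminus F)\le\sigma/2$. Place $G\cap F$ on $U$ servers, and pack $G\setminus F$ by First Fit on volumes. Any two servers opened by First Fit have total volume above $1$. So it opens either at most one server or fewer than $2\vol(G\setminus F)\le\sigma$ servers.

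Here $X(Q)=Y_j(Q)$, and every unit in this set has $y_v(Q)>\varepsilon$. Moreover $L=\ln(1+4/\varepsilon^2)\le2/\varepsilon$, so $\delta L\le\varepsilon/2$. Inequality~\eqref{eq:key} gives
\[
W_j\le\frac2\varepsilon\big(W_{j-1}+2L\cdot\OPT\big),\qquad 1\le j<b.
\]
As $\varepsilon$, $L$ and $b$ depend only on $\beta$ and $R$, each $W_j$ with $j<b$ is $O(\OPT)$. Now apply Lemma~\ref{lem:plans} with $\rho\le2\Delta^{1/b}$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:many}}\label{app:many}
\emph{Placement.} The loop ends because $\vol(N_t)\le RU<V$. The running units lie in $B$, so their volume is at most $V$. Use $\kappa U=2V$ servers for units of volume above $1/2$, one unit per server. There are fewer than $2V$ such units. Use another $2V$ servers for the remaining units. When one of these is deployed, the others have total volume below $V$, so some server has load below $1/2$ and can take it. This uses $2\kappa U\le\beta U$ servers.

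\emph{Online cost.} The set $B$ and the charges do not depend on $\theta$. For each unit that is ever demanded, consider the gaps between consecutive demands and the final, possibly empty, gap after its last demand. The \emph{value} of an inner gap is the charge reached in it, and the value of the final gap is $\varphi_v$. Let $\Gamma$ be the sum of all values, and let $\mathbb O_0=\sum_t\phi(N_t)$.

Consider a gap of value $a\varphi_v$. Each slot of the gap in which $v$ runs adds at least $\phi_v$ to its charge and leaves the charge below $\theta\varphi_v$. So the operational cost in the gap is at most $\min\{a,\theta\}\varphi_v$. An inner gap causes a new deployment only if $a\ge\theta$. We assign the first deployment of $v$ to its final gap, where $a=1$. In both cases the expected cost of the gap is at most
\[
\frac{\varphi_v}{e-1}\Big(\int_0^a(1+\theta)e^\theta d\theta+\int_a^1ae^\theta d\theta\Big)=\frac{e}{e-1}\,a\varphi_v .
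\]
Hence $\E[\ALG]\le\mathbb O_0+\frac e{e-1}\Gamma$.

\emph{Offline cost.} Let $p_t$ be the duration of the loop in slot $t$. While it runs, the total charge grows at rate at least $V-\vol(N_t)$. Thus $\Gamma\ge\sum_tp_t(V-\vol(N_t))$.

The first deployment of $v$ in $(H_t)$ pays for the value of its final gap. If $v$ leaves $H_t$ during an inner gap, its next deployment pays for the value of that gap. Otherwise its operational cost in the gap is at least the value minus $\vol(v)\sum_tp_t$, summed over the gap. Therefore
\[
\OPT\ge\mathbb O_0+\Gamma-\sum_tp_t\vol(H_t\setminus N_t).
\]
Finally, $\vol(H_t\setminus N_t)\le RU-\vol(N_t)\le\frac{RU}V(V-\vol(N_t))$. So $\OPT\ge\mathbb O_0+(1-RU/V)\Gamma$, and $RU/V=2R/\kappa$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}
Every resource has capacity $C=2K^U$. Each layer $k<K-1$ owns two resources, $k^+$ and $k^-$, and layer $K-1$ owns one. The nonzero consumptions are as follows.
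\begin{itemize}
\item A type of layer $K-1$ uses all of its layer's resource.
\item A type of layer $k<K-1$ with label $z$ uses $C-(K-1)K^z$ of $k^+$ and $C-(K-1)K^{U-1-z}$ of $k^-$.
\item A type of layer $\ell>k$ whose window for layer $k$ is $[a,a']$ uses $K^a$ of $k^+$ and $K^{U-1-a'}$ of $k^-$.
\end{itemize}
Every type uses more than half of a resource owned by its layer, so (i) is necessary.

Assume (i), and fix $k<K-1$. At most $K-1$ instances of higher layers are present. If layer $k$ is absent, they use less than $C$ of $k^+$ and of $k^-$. Suppose it is present with label $z$. The room left in $k^+$ is $(K-1)K^z$. This suffices if all the windows have $a\le z$, and it does not suffice if one has $a\ge z+1$. In the same way, $k^-$ is not overloaded exactly when all the windows have $a'\ge z$. Together these conditions are (ii).\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
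\emph{The system.} Put $K=mh+1$, $\rho=\lfloor\Delta^{1/h}\rfloor$ and $M=\rho^h$. Choose any integer $D\ge\max\{2,\beta hK^3/\gamma\}$, and let $U=D^M$. We write labels with $M$ digits in base $D$, most significant first, and add or subtract them digit by digit modulo $D$. The labels with a given prefix form an interval.

Take all the types of Lemma~\ref{lem:gadget}. They need $2mh+1$ resources, and any further resources are unused. Each type forms its own chain and has processing rate $1$, so traffic rates in $\{0,1\}$ can demand one instance of each type in any chosen set.

Layer $\ell$ belongs to tier $\lfloor\ell/m\rfloor$. Tiers $0,\dots,h-1$ have $m$ layers each, and tier $h$ has one. A type of tier $j$ has operational cost $1$ and deployment cost $d_j=\rho^{h-j}\le\Delta$.

\emph{The input.} The input consists of independent phases of $M$ slots, numbered $1,\dots,M$ within each phase. For each phase, draw independent uniform labels $\xi_0,\dots,\xi_{K-1}$. Cut the phase into tier-$j$ periods of $d_j$ slots, and let $\tau_j(t)$ be the first slot of the tier-$j$ period containing $t$. The periods are nested, so $\tau_0(t)\le\dots\le\tau_h(t)=t$.

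In slot $t$, for every layer $\ell$ and every label $z$, we demand one instance of a type with layer $\ell$ and label $z$. If $\ell$ is in tier $j$, its window for each layer $k<\ell$ consists of the labels that agree with $z-\xi_\ell+\xi_k$ in the first $\tau_j(t)$ digits. The demand up to slot $t$ depends only on earlier phases and the first $t$ digits of the $\xi_k$.

\emph{Offline cost.} Index the $U$ servers by labels. On server $u$, place the demanded instance of each layer $\ell$ that has label $u+\xi_\ell$. Its window for layer $k$ contains $u+\xi_k$, so the placement is feasible by Lemma~\ref{lem:gadget}. Each layer costs $UM$ per phase to run. A layer of tier $j$ is deployed $M/d_j$ times, which costs at most another $UM$. Hence $\OPT\le2KUM$ per phase.

\emph{Lucky servers.} Fix a deterministic online algorithm. Each of its servers holds at most one instance per layer, whether demanded or idle. Call a server \emph{lucky in slot $\tau$} if, at the end of the preceding slot, it holds instances of layers $k\ne k'$ with labels $z,z'$ such that $z-\xi_k$ and $z'-\xi_{k'}$ have the same $\tau$-th digit. For $\tau=1$, the preceding slot belongs to the previous phase or is the empty initial state.

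The contents of the server at that time are independent of the $\tau$-th digits of the $\xi_k$. So each pair agrees with probability $1/D$, and the server is lucky with probability at most $K^2/(2D)$. Let $\lambda_t$ count the servers that are lucky in at least one of $\tau_1(t),\dots,\tau_h(t)$. By the choice of $D$,
\begin{equation}\label{eq:lucky}
K\,\E[\lambda_t]\le K\cdot\beta U\cdot h\cdot\frac{K^2}{2D}\le\frac{\gamma U}2 .
\end{equation}

\emph{Many instances are recent.} Fix a slot $t$. Call an online instance \emph{relevant} if its type is demanded at $t$ and its tier $i$ is less than $h$. There are at least $mhU$ relevant instances. Call such an instance \emph{recent} if it was deployed on its server in one of the slots $\tau_{i+1}(t),\dots,t$, and \emph{old} otherwise.

Take a server not counted by $\lambda_t$ that holds a demanded instance, and let $j$ be the highest tier of a demanded instance on it. We claim that it holds at most one old instance of tier less than $j$. This is trivial for $j=0$.

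For $j\ge1$, take a demanded instance of tier $j$ on the server, with layer $\ell$ and label $z^*$, and put $\tau=\tau_j(t)$. Consider any instance of a lower tier on the server, with layer $k$ and label $z$. By Lemma~\ref{lem:gadget}, $z-\xi_k$ and $z^*-\xi_\ell$ have the same $\tau$-th digit. So any two such instances agree in the sense used to define luck. The server is not lucky in slot $\tau$, so at most one of them was present at the end of the slot before $\tau$. The others were deployed in slots $\tau,\dots,t$. Since $\tau_{i+1}(t)\le\tau$ for $i<j$, none of the others is old. This proves the claim.

A server not counted by $\lambda_t$ therefore holds at most $m+1$ old instances, and at most one if it holds a demanded instance of tier $h$. At least $U$ servers hold a demanded instance of tier $h$, because $U$ of them are demanded and no two fit together. A server counted by $\lambda_t$ exceeds these allowances by at most $K$. So there are at most $(m+1)\beta U-mU+K\lambda_t$ old instances. The number of recent instances is thus at least
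\[
mhU+mU-(m+1)\beta U-K\lambda_t=\gamma U-K\lambda_t .
\]
By~\eqref{eq:lucky}, its expectation is at least $\gamma U/2$.

\emph{Online cost.} A deployment in tier $i<h$ costs $d_i$. It makes an instance recent only within the tier-$(i+1)$ period in which it occurs, that is, in at most $d_i/\rho$ slots. So the deployment cost of a phase is at least $\rho$ times the sum, over its slots, of the number of recent instances. In expectation this is at least $\rho M\gamma U/2$.

The same bound holds for a randomized algorithm, by conditioning on its random choices. If the algorithm is $c$-competitive, averaging over inputs of $n$ phases gives
\[
n\rho M\gamma U/2\le c\cdot2nKUM+c'.
\]
Letting $n\to\infty$ yields $c\ge\gamma\rho/(4K)$. Since $D$ can be increased freely, $U$ can be arbitrarily large.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
For the lower bounds in (a) and (b), apply Theorem~\ref{thm:lower} with $h=b$ and $m=\lfloor\beta/(b+1-\beta)\rfloor+1$. Then $\gamma=m(b+1-\beta)-\beta>0$ and $2mh+1=R_0(\beta)$. The upper bounds are Theorems~\ref{thm:rand} and~\ref{thm:det}. For $b=1$, the logarithmic term in Theorem~\ref{thm:rand} vanishes.

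For the lower bound in (c), take $m=1$ and $h=\lfloor2\beta\rfloor$. Then $\gamma=h+1-2\beta>0$, and $R>4\beta\ge2h$ gives $R\ge2h+1$. The upper bound is Theorem~\ref{thm:many}.\hfill$\square$

\end{document}
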